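# On the Number of Additions Needed to Compute Neumann Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed formula $(1-x^N)/(1-x)$ evaluates the Neumann series of size $N$ with two additions, while the known division-free factorizations use on the order of $\log N$. We prove that this gap is nearly unavoidable. In characteristic zero, every division-free algorithm whose output agrees with $1/(1-x)$ modulo $x^N$ needs at least $(\frac12-o(1))\log_2N/\log_2\log_2N$ additions, however many multiplications it performs. The same bound holds for exact evaluation with divisions, provided that no divisor vanishes at $x=1$. Since $(1+o(1))\log_3N$ additions suffice, both bounds are optimal up to a factor $O(\log\log N)$. The division-free bound extends to the series for inverse roots and for the exponential.

## 1. Introduction

The truncated Neumann series $\mathbf I+\mathbf B+\dots+\mathbf B^{N-1}$ approximates the inverse of $\mathbf I-\mathbf B$ using only matrix sums and products. It is used in wireless communication and image rendering, and it underlies the hyperpower iterations for matrix inversion.

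Westreich [1] posed the problem of evaluating it with few additions and multiplications. Lei and Nakamura [2] reached $2\log_2N-2$ multiplications, and Dimitrov and Cooklev [3] lowered the coefficient by mixing bases two and three. Dimitrov and Coelho [4] reached about $1.70\log_2N$ for suitable sizes. Sao [5] recently obtained $1.58\log_2N$ with an exact kernel of size nine, and proposed kernels that match only the first terms of the series. All these methods use on the order of $\log N$ additions. The only lower bound in this literature is the degree bound of $\log_2(N-1)$ multiplications.

Borodin and Cook [6] began the study of lower bounds on additions for specific polynomials. The main methods count real roots [6, 7, 8] or $p$-adic roots [9]. They cannot apply here, because every root of the geometric series is a root of $1-x^N$, which costs one addition. Counting arguments give hard polynomials with coefficients $0$ and $1$ [10], but do not identify them. The geometric series is thus the natural test of whether division saves additions. We know of no earlier proof that its division-free addition count is even unbounded.

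In this paper we determine that count, in characteristic zero, up to a factor $O(\log\log N)$. We show that an algorithm with $a$ additions satisfies
$$N\le (a+1)^{2a+2}$$
in each of two settings:

- It is division-free and gets the first $N$ terms of the series right.
- It computes the series of size $N$ exactly, and none of its divisors vanishes at $x=1$.

Multiplications and constants are unrestricted. We also bound the number of products that must enter sums, and for this measure the radix factorization of [4] is nearly optimal. We do not improve the lower bound on multiplications alone.

The proof perturbs the algorithm and studies a function $W$ that measures its error. Logarithmic differentiation, as in Khovanskii's fewnomial theory [11], shows that $W$ and its derivatives have small degree in suitable coordinates. A valuation then exhibits a field extension of degree at least $N$, which we compare with Bézout's bound in the manner of Strassen [12]. The use of Rees valuations follows Ein and Lazarsfeld [13]. The closest estimates are the multiplicity bounds for trajectories of vector fields due to Nesterenko and Binyamini (see [14]). At singular points those require an extra hypothesis, and the bound in [14] has an exponent at least quadratic in the dimension. We need an almost linear exponent.

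Section 2 fixes the model and recalls two tools. Section 3 decomposes an arbitrary algorithm into linear forms. Sections 4 and 5 prove the lower bounds. Section 6 gives algorithms that nearly attain them. Section 7 treats matrix inversion, and Section 8 concludes.

## 2. Mathematical Background

Write $f(N,x)=\sum_{k=0}^{N-1}x^k$. We work over $\mathbb C$. This covers every field of characteristic zero, since the constants of an algorithm generate a field that embeds in $\mathbb C$.

### 2.1. Algorithms

An *algorithm* starts with the results $1$ and $x$. An *operand* is a nonzero constant times an earlier result. Each step creates a new result in $\mathbb C(x)$, which is a sum of two or more operands, a product of two operands, or a quotient of two operands. The output is an operand.

The algorithm is *division-free* if it has no quotient steps. It is *regular* if no divisor vanishes at $x=1$, that is, if it can be run at $x=1$. Division-free algorithms are regular.

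We use four counts:

- $a$ is the number of additions, where a sum of $k$ operands costs $k-1$.
- $m$ is the number of products and quotients.
- $r$ is the number of *summands*. These are $x$ and the products and quotients that serve as an operand of some sum.
- $l$ is the number of *factors*. These are the sums that serve as the output or as an operand of some product or quotient.

Thus $r\le m+1$ and $l\le 2m+1$. We assume that no result, and no partial sum within a step, is the zero function. Deleting such terms increases none of the counts.

### 2.2. Two Tools from Algebraic Geometry

**Fact 1 (Bézout Inequality).** *Let $h_1,\dots,h_d\in\mathbb C(u_1,\dots,u_n)$ be algebraically independent, with $h_j$ a quotient of polynomials of degree at most $\delta_j$. If an element of $\mathbb C(u_1,\dots,u_n)$ is algebraic over $\mathbb C(h_1,\dots,h_d)$, its degree is at most $\delta_1\cdots\delta_d$.*

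To see this, complete the $h_j$ to a transcendence basis using some of the $u_i$. This does not change the degree of the element. The degree of the whole field over this basis is the number of points in a general fiber of the corresponding rational map. These points are isolated solutions of equations of degrees at most $\delta_1,\dots,\delta_d,1,\dots,1$, so Bézout's theorem [15, §12.3] applies.

For a valuation $v$ and an element $h$ with $v(h)\ge0$, we write $\bar h$ for its class in the residue field.

**Fact 2 (Rees Valuations [16, Ch. 10]).** *Let $R$ be a finitely generated $\mathbb C$-domain of dimension $d$, and let $J=(z_1,\dots,z_t)$ be a nonzero proper ideal. There is a finite set of discrete valuations of the fraction field of $R$, determined by $R$ and $J$ and nonnegative on $R$, with the following properties.*

*(a) For each of them, $v(J):=\min_k v(z_k)>0$. If $v(z_i)=v(J)$, then the residues of the elements of $R$ and of the $z_k/z_i$ generate a field of transcendence degree $d-1$ over $\mathbb C$.*

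*(b) If $h\in R$ and $v(h)\ge v(J)$ for all of them, then $h$ is integral over $J$. That is, $h^e+c_1h^{e-1}+\dots+c_e=0$ for some $e\ge1$ and $c_i\in J^i$.*

*(c) Every prime ideal containing $J$ contains the center $\{h\in R:v(h)>0\}$ of one of them.*

These valuations are the orders of vanishing along the components of the exceptional divisor of the normalized blow-up of $J$. Property (a) holds because normalization is finite. Property (c) follows from (b), which shows that the intersection of the centers lies in the radical of $J$.

## 3. Algorithm Decomposition into Linear Forms

### 3.1. The Perturbed Algorithm

We *perturb* an algorithm by multiplying some operands of its sums by indeterminates $y=(y_2,\dots,y_n)$. The results then lie in $K=\mathbb C(x,y)$, and we call the output $\tilde p$.

Let $\mathfrak p=(y_2-1,\dots,y_n-1)\subset\mathbb C[x,y]$, and let $\mathcal O$ be the localization at $\mathfrak p$. By induction, every perturbed result lies in $\mathcal O$ and reduces to the original nonzero result at $y=\mathbf 1$. It is therefore a unit of $\mathcal O$.

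Given $L_1,\dots,L_s\in K$, a *monomial* is an expression $cx^{e_0}\prod_jL_j^{e_j}$ with $c\in\mathbb C^*$ and integer exponents.

**Lemma 1 (Decomposition).** *Let $(n,s)$ be either $(a+1,a)$ or $(r,l)$. There are a perturbation, elements $u_1=x,u_2,\dots,u_n$ of $K$, and polynomials $L_1,\dots,L_s$ of degree at most one in the $u_i$, such that:*

1. *$\tilde p$ is a monomial;*
2. *for $i\ge2$, $u_i=y_i\Phi_i$, where $\Phi_i$ is a monomial using only those $L_j$ that are polynomials in $u_1,\dots,u_{i-1}$;*
3. *all $u_i$ and $L_j$ are units of $\mathcal O$.*

*Proof.* For the first choice, split the sums into two-term sums and number these $2,\dots,a+1$ in order. Replace the sum $b+b'$ numbered $i$ by $b+y_ib'$. Put $u_i=y_ib'/b$ and $L_{i-1}=1+u_i$. The new sum equals $bL_{i-1}$, so by induction every result is a monomial in the forms created so far.

For the second choice, list the summands in order of creation, starting with $x$. For $i\ge2$, multiply the $i$th summand by $y_i$ wherever it enters a sum, and call this multiple $u_i$. Every sum becomes a polynomial of degree at most one in the $u_i$ created before it. Take the factors as the $L_j$. Every product or quotient is then a monomial in earlier factors, and the output is a monomial.

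In both cases, property 3 holds because the $y_i$ and all results are units of $\mathcal O$. ∎

Since $y_i=u_i/\Phi_i$, we have $K=\mathbb C(u_1,\dots,u_n)$. The $u_i$ are therefore algebraically independent, and we measure degrees in these coordinates.

### 3.2. Degrees of Derivatives

Let $\theta=x\,\partial/\partial x$, with $y$ held fixed. Fix $\kappa\in\{0,1\}$; the Neumann series uses $\kappa=1$. Put $L_0=1-\kappa x$ and $\Pi=L_0L_1\cdots L_s$, and define
$$\mathcal F_k=\{G/\Pi^k:\ G\in\mathbb C[u_1,\dots,u_n],\ \deg G\le k(s+1)\}.$$
These vector spaces increase with $k$ and satisfy $\mathcal F_j\mathcal F_k\subset\mathcal F_{j+k}$. Also $x/L_0\in\mathcal F_1$. The next lemma does not depend on the exponents in the monomials, which is why multiplications are free in our bounds.

**Lemma 2 (Degree Growth).** *We have $\theta\tilde p/\tilde p\in\mathcal F_1$ and $\theta\mathcal F_k\subset\mathcal F_{k+1}$.*

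*Proof.* Let $\Pi_i$ be the product of those $L_j$, $0\le j\le s$, that involve only $u_1,\dots,u_i$. Let
$$\mathcal E_i=\{G/\Pi_i:\ G\in\mathbb C[u_1,\dots,u_n],\ \deg G\le\deg\Pi_i\}.$$
Then $\mathbb C=\mathcal E_0\subset\dots\subset\mathcal E_n\subset\mathcal F_1$. We show by induction on $i$ that $\theta u_i/u_i\in\mathcal E_{i-1}$, and that $\theta L_j/L_j\in\mathcal E_i$ for every $L_j$ occurring in $\Pi_i$.

We have $\theta u_1/u_1=1$. For $i\ge2$, Lemma 1 gives $\theta u_i/u_i=e_0+\sum_je_j\theta L_j/L_j$, where only forms in $\Pi_{i-1}$ occur. This proves the first claim.

Now let $u_i$ be the last variable of $L_j$. Then $\theta L_j$ is a linear combination of $\theta u_1,\dots,\theta u_i$, so it equals $G/\Pi_{i-1}$ with $\deg G\le1+\deg\Pi_{i-1}$. Since $L_j\Pi_{i-1}$ divides $\Pi_i$, the second claim follows.

Consequently $\theta\tilde p/\tilde p$ and $\theta\Pi/\Pi$ lie in $\mathcal F_1$. Finally,
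$$\theta\Big(\frac G{\Pi^k}\Big)=\sum_i\frac{u_i\,\partial G/\partial u_i}{\Pi^k}\cdot\frac{\theta u_i}{u_i}-k\,\frac G{\Pi^k}\cdot\frac{\theta\Pi}{\Pi},$$
and each term lies in $\mathcal F_k\mathcal F_1$ when $\deg G\le k(s+1)$. ∎

### 3.3. Valuations Invariant under Scaling

Call $c(y)x^k$, with $c\in\mathbb C(y)$ and $k\ge0$, *homogeneous of weight $k$*. Let $R\subset K$ be a $\mathbb C$-algebra generated by finitely many homogeneous elements, and let $d=\dim R$. This ring contains the homogeneous parts of its elements and is stable under $\theta$.

Let $E=\sum_kE_k\in R$ be nonzero, and suppose that its homogeneous parts $E_k$ generate a proper ideal $J$. Let $v$ be a Rees valuation of $J$. Let $F$ be the field generated by the residues of $R$, and let $d_0$ be its transcendence degree over $\mathbb C$.

**Lemma 3 (Independence of Derivatives).** *Let $W=E/U$, where $U\in R$ and $v(U)=0$.*

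1. *Every homogeneous part $h_k$ of an element $h\in R$ has $v(h_k)\ge v(h)$. Moreover $v(W)=v(J)$, and $v(\theta h)\ge v(h)$ for all $h$ in the fraction field of $R$.*
2. *The residues of $\theta^jW/W$, for $1\le j\le d-1-d_0$, are algebraically independent over $F$.*

*Proof.* The automorphisms $\sigma_\lambda:x\mapsto\lambda x$, for $\lambda\in\mathbb C^*$, preserve $R$ and $J$. They therefore permute the finite set of Rees valuations. The group $\mathbb C^*$ is divisible, so it has no nontrivial finite quotient. Hence $v\circ\sigma_\lambda=v$.

By Vandermonde interpolation, $h_k$ is a linear combination of elements $\sigma_\lambda h$. Thus $v(h_k)\ge v(h)$, and in particular $v(E)=v(J)$. Since $\theta h=\sum kh_k$, we get $v(\theta h/h)\ge0$ for nonzero $h\in R$. This inequality passes to quotients, which proves part 1.

It follows that $\theta$ induces a derivation of the residue field, and this derivation preserves $F$. Let $\rho_j$ be the residue of $\theta^jW/W$, and let $F_j=F(\rho_1,\dots,\rho_j)$. Then
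$$\theta\rho_j=\rho_{j+1}-\rho_1\rho_j,\tag{1}$$
so $\theta F_j\subset F_{j+1}$.

By the Leibniz rule for $E=UW$, the union $F_\infty$ of the $F_j$ contains the residues of all $\theta^jE/E$. Since $\theta^jE=\sum_kk^jE_k$, Vandermonde interpolation shows that it contains the residues of all $E_k/E$. By Fact 2(a), $F_\infty$ has transcendence degree at least $d-1-d_0$ over $F$.

Suppose that $\rho_{j+1}$ is algebraic over $F_j$. Differentiating minimal polynomials shows that the algebraic closure of $F_j$ in the residue field is stable under $\theta$. It contains $\rho_1$, so by (1) it contains $F_\infty$. Hence $j\ge d-1-d_0$, which proves part 2. ∎

## 4. Lower Bound without Division

Let $g=\sum g_kx^k$ be one of the following series:

- $(1-x)^{-\nu}$ with $\nu\in\mathbb C\setminus\{0,-1,-2,\dots\}$, in which case we take $\kappa=1$;
- $e^x$, in which case we take $\kappa=0$ and $\nu=1$.

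The Neumann series is the case $\kappa=\nu=1$. In all cases,
$$g_0=1,\qquad kg_k=(\nu+\kappa(k-1))\,g_{k-1},\qquad g_k\neq0.\tag{2}$$

**Theorem 1 (Complexity of Division-Free Approximation).** *Let $N\ge1$. If a division-free algorithm outputs a polynomial $p\equiv g\pmod{x^N}$, then*
$$N\le(a+1)!\,(a+1)^{a+1}\qquad\text{and}\qquad N\le r!\,(l+1)^r.\tag{3}$$

*Proof.* Take either decomposition from Lemma 1. We must show that $N\le n!\,(s+1)^n$.

*Step 1: the error.* As there are no divisions, $\tilde p=\sum_{k=0}^Dp_k(y)x^k$ is a polynomial, and $p_0(\mathbf 1)=1$. Put $w_k=p_kx^k/p_0$ and $w_{D+1}=0$. Let $w=\sum_kw_k=\tilde p/p_0$, and define
$$R=\mathbb C[x,w_1,\dots,w_D],\qquad E=L_0\,\theta w-\nu xw,\qquad U=L_0w.$$
The dimension $d$ of $R$ satisfies $1\le d\le n$. The homogeneous parts of $E$ are
$$E_k=kw_k-(\nu+\kappa(k-1))\,xw_{k-1},\qquad1\le k\le D+1.\tag{4}$$
They have positive weight, so the ideal $J$ they generate is proper. It is also nonzero, since otherwise (2) and (4) would give $0=w_{D+1}=g_{D+1}x^{D+1}$.

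*Step 2: the valuation.* Setting $y=\mathbf 1$ defines a homomorphism $R\to\mathbb C[x]$. It sends $E_k$ to a constant multiple of $x^k$, and by hypothesis to zero when $k<N$. So it maps $J$ into $(x^N)$. Since $x^{N-1}$ is not integral over $(x^N)$, it is not integral over $J$. By Fact 2(b), some Rees valuation $v$ of $J$ satisfies
$$(N-1)\,v(x)<\mu:=v(J).\tag{5}$$

All $E_k$ have residue zero, so (2) and (4) give $\bar w_k=g_k\bar x^k$ for $k\le D+1$. Since $w_{D+1}=0$ and $g_{D+1}\ne0$, we obtain $\bar x=0$. Then $\bar w_k=0$ for all $k\ge1$. Thus $v(x)>0$, $\bar U=1$, and $F=\mathbb C$.

*Step 3: the degree of $x$ is at least $N$.* Let $W=E/U$. By Lemma 3, $v(W)=\mu$, and the residues of $\theta W/W,\dots,\theta^{d-1}W/W$ are algebraically independent. So a nonzero form of degree $e$, evaluated at $W,\theta W,\dots,\theta^{d-1}W$, has value exactly $e\mu$. A general nonzero polynomial has the value of its lowest-degree form.

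These $d$ functions are therefore algebraically independent, and every nonzero element of
$$H=\mathbb C(W,\theta W,\dots,\theta^{d-1}W)$$
has value in $\mu\mathbb Z$. As $\dim R=d$, the element $x$ is algebraic over $H$. By (5) and $v(x)>0$, the values of $1,x,\dots,x^{N-1}$ are distinct modulo $\mu$. These powers are thus linearly independent over $H$, and $x$ has degree at least $N$ over $H$.

*Step 4: the degree of $x$ is small.* By Lemma 2,
$$W=\frac{\theta\tilde p}{\tilde p}-\frac{\nu x}{L_0}\in\mathcal F_1,\qquad\theta^{j-1}W\in\mathcal F_j.$$
Fact 1 now gives $N\le\prod_{j=1}^dj(s+1)\le n!\,(s+1)^n$. ∎

## 5. Lower Bound with Division

The closed formula has the form $0/0$ at $x=1$. We now show that every exact formula with very few additions must divide by zero there.

**Theorem 2 (Complexity of Regular Evaluation).** *If a regular algorithm outputs $f(N,x)$, then both inequalities in (3) hold.*

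*Proof.* Take either decomposition from Lemma 1, with $\kappa=1$.

*Step 1: the error.* By regularity and induction, every perturbed result is defined at $(x,y)=(1,\mathbf 1)$. So $\tilde p=G/Q$ with $G,Q\in\mathbb C[x,y]$, $Q(1,\mathbf 1)\ne0$, and $G\notin\mathfrak p$. Put
$$q=(1-x)\tilde p,\qquad T=\frac{\theta q}{q},\qquad W=\frac{\theta^2q-N\theta q}{q}=\theta T+T^2-NT.$$
By Lemma 2, $T\in\mathcal F_1$ and $\theta^jW\in\mathcal F_{j+2}$.

Let $R=\mathbb C[x,y]$, which has dimension $n$. Then $W=E/U$, where
$$E=Q^3(\theta^2q-N\theta q)\in R,\qquad U=(1-x)GQ^2\notin\mathfrak p.$$
At $y=\mathbf 1$ we have $q=1-x^N$, so $E$ vanishes there. Hence the homogeneous parts of $E$ generate an ideal $J\subset\mathfrak p$.

We use the following observation. Let $C$ be a field of characteristic zero, and let $h\in C(x)$ be nonzero with $h(1)=0$ and $\theta^2h=N\theta h$. The equation gives $h=\alpha+\beta x^N$, and $h(1)=0$ gives $\beta=-\alpha$. Therefore
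$$\frac{\theta h}{h}=\frac{Nx^N}{x^N-1}.\tag{6}$$

If $E=0$, apply this to $q$ with $C=\mathbb C(y)$. Then $\mathbb C(T)=\mathbb C(x^N)$, and Fact 1 gives $N\le s+1$. From now on assume $E\ne0$.

*Step 2: the valuation.* By Fact 2(c), choose a Rees valuation $v$ of $J$ whose center $\mathfrak q$ lies in $\mathfrak p$. Units of $\mathcal O$ then have value zero and residue in $F$. This applies to $q$, $U$, and all $u_i$ and $L_j$. Since $y_i=u_i/\Phi_i$, we have $F=\mathbb C(\bar u_1,\dots,\bar u_n)$.

By Lemma 3, $\mathfrak q$ contains the homogeneous parts of its elements. It does not contain $x$, so it is generated by $\mathfrak q_0=\mathfrak q\cap\mathbb C[y]$. Thus $F=C(\bar x)$, where $C$ is the fraction field of $\mathbb C[y]/\mathfrak q_0$ and $\bar x$ is transcendental over $C$. On this field $\theta$ acts as $\bar x\,d/d\bar x$.

Since $Q(1,y)\notin\mathfrak p$, the nonzero function $\bar q\in C(\bar x)$ is defined at $\bar x=1$ and vanishes there. Also $\bar W=0$. So (6) applies to $\bar q$, and
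$$\mathbb C(\bar T)=\mathbb C(\bar x^N).\tag{7}$$

*Step 3: the degree of $x$ is at least $N$.* Choose $d_0-1$ of the $u_i$ whose residues, together with $\bar T$, form a transcendence basis of $F$. Put $c=n-1-d_0$. Let $h_1,\dots,h_{n-1}$ list $T$, the chosen $u_i$, and $\theta W/W,\dots,\theta^cW/W$. Their residues are algebraically independent by Lemma 3.

Every nonzero polynomial in the $h_i$ thus has value zero, while $v(W)>0$. The value of a nonzero polynomial in the $h_i$ and $W$ is therefore determined by its lowest power of $W$. It follows that these $n$ functions are algebraically independent. It also follows that the field $H$ they generate has residue field $\mathbb C(\bar h_1,\dots,\bar h_{n-1})$.

By (7), this residue field is purely transcendental over $\mathbb C(\bar x^N)$, so $\bar x$ has degree $N$ over it. A linear relation among $1,x,\dots,x^{N-1}$ over $H$, divided by a coefficient of least value, would reduce to a nontrivial relation over the residue field. Hence $x$, which is algebraic over $H$, has degree at least $N$.

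*Step 4: the degree of $x$ is small.* The field $H$ is also generated by the $n$ functions consisting of the chosen $u_i$ and $T,W,\theta W,\dots,\theta^cW$. Fact 1 gives $N\le(c+2)!\,(s+1)^{c+2}$. Since $d_0\ge1$, we have $c+2\le n$. ∎

**Corollary 1 (Additions and Summands).** *Under the hypotheses of Theorem 1 or Theorem 2, for $N\ge4$,*
$$a\ge\frac{\log_2N}{2\log_2\log_2N}-1,\qquad r\ge\frac{\log_2N}{1+2\log_2(m+1)}.$$

*Proof.* The first bound is clear if $a+1\ge\log_2N$. Otherwise (3) gives
$$\log_2N\le2(a+1)\log_2(a+1)\le2(a+1)\log_2\log_2N.$$
For the second bound, use $r!\,(l+1)^r\le(2(m+1)^2)^r$. ∎

The hypotheses are needed. The closed formula shows that Theorem 2 fails without regularity. The function $1/(1-x+x^N)$ has a regular algorithm with two additions and agrees with $1/(1-x)$ modulo $x^N$, so Theorem 1 does not extend to regular algorithms. In characteristic $P>0$, the identity $f(P^k,x)=(1-x)^{P^k-1}$ uses one addition.

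## 6. Fast Algorithms and Asymptotic Complexity

### 6.1. Few Additions

The binary factorization spends one addition each time the size doubles. One addition is in fact enough to triple it.

**Theorem 3 (Evaluation with Few Additions).** *The series $f(N,x)$ has a division-free algorithm with integer constants and at most $\log_3N+O(\log N/\log\log N)$ additions.*

*Proof.* Compute $t=1-x$ once. Since $t\,f(M,x)=1-x^M$, we have
$$f(3M,x)=f(M,x)\Big(\big(t\,f(M,x)\big)^2+3x^M\Big).$$
We also have $f(M+j,x)=f(M,x)+x^Mf(j,x)$. Each formula costs one addition.

Now follow Brauer's method for addition chains [17]. Tabulate $f(j,x)$ for $j<3^k$, and read $N$ in base $3^k$ from its leading digit. Each further digit takes $k$ triplings and at most one more addition. The total is at most $3^k+(1+1/k)\log_3N$. For large $N$, take $k=\lceil\frac12\log_3\log_3N\rceil$. ∎

Table 1 collects the results, with $\Lambda=\log_2N/\log_2\log_2N$.

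**Table 1.** Additions for the Neumann series in characteristic zero.

| Output | Algorithms | Lower bound | Upper bound |
|---|---|---|---|
| $f(N,x)$ | unrestricted | – | $2$ |
| $f(N,x)$ | regular, or division-free | $\Lambda/2-1$ | $(1+o(1))\log_3N$ |
| $1/(1-x)$ modulo $x^N$ | regular | – | $2$ |
| $1/(1-x)$ modulo $x^N$ | division-free | $\Lambda/2-1$ | $(1+o(1))\log_3N$ |

### 6.2. Few Summands

For summands, the denominator $\log\log N$ is not a loss in the proof.

**Theorem 4 (Near Optimality of Radix Factorization).** *Consider division-free algorithms over $\mathbb C$.*

1. *The largest $N$ for which $f(N,x)$ can be computed with at most $r$ summands and $l$ factors satisfies*
$$r^{-r}(l+1)^r\le N\le r!\,(l+1)^r.$$
2. *Fix $\gamma>1$. Among algorithms with at most $(\log_2N)^\gamma$ multiplications whose output agrees with $1/(1-x)$ modulo $x^N$, the least number of summands is $\Theta(\log N/\log\log N)$.*

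*Proof.* Theorem 1 gives the upper bound in part 1, and Corollary 1 gives the lower bound in part 2. For the constructions, split the radix-$P$ factorization of [4] into linear factors:
$$f(P^r,x)=\prod_{i=0}^{r-1}\ \prod_{\zeta^P=1,\ \zeta\ne1}\big(x^{P^i}-\zeta\big).$$
This uses at most $r$ summands, $r(P-1)$ factors, and $2rP$ multiplications.

For part 1, take $P=\lfloor l/r\rfloor+1\ge(l+1)/r$. For part 2, take $P=\lfloor(\log_2N)^{\gamma-1}\rfloor$ and $r=\lceil\log_PN\rceil$. Then $r=O(\log N/\log\log N)$, and $2rP\le(\log_2N)^\gamma$ for large $N$. ∎

## 7. Application to Matrix Inversion Approximation

Consider a fixed sequence of matrix sums, scalings, products and inversions applied to $\mathbf I$ and $\mathbf B$. Taking $\mathbf B=x\mathbf I$ turns it into an algorithm of Section 2, so our bounds apply to its matrix operations. Procedures that access individual entries are outside this model.

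Theorem 1 covers every factorization that uses no inversions, including every mixture of bases. It also covers kernels with arbitrary extra terms of degree $N$ or more. Theorem 2 covers every exact procedure that can be run on $\mathbf B=\mathbf I$, and hence every one that is valid for all stochastic matrices.

**Corollary 2 (Total Number of Operations).** *Under the hypotheses of Theorem 1 or Theorem 2, for $N\ge4$,*
$$a+m\ge\log_2(N-1)+\frac{\log_2N}{2\log_2\log_2N}-1.$$

*Proof.* Write all results over a common denominator. A sum does not increase the largest degree among this denominator and the numerators. A product or quotient at most doubles it. The output has degree at least $N-1$, so $m\ge\log_2(N-1)$. Now add the first bound of Corollary 1. ∎

For comparison, the closed formula takes $\log_2N+3$ operations when $N$ is a power of two.

**Corollary 3 (Order of Inversion Iterations).** *Let $\mathbf X\mapsto\Psi(\mathbf A,\mathbf X)$ be a division-free iteration with constant coefficients in characteristic zero and $a$ additions per step. Suppose it has order $N$, in the sense that for scalars $1-A\Psi(A,X)$ is divisible by $(1-AX)^N$. Then $N\le(a+2)^{2a+4}$.*

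*Proof.* Set $X=1$ and $A=1-x$, which costs one more addition. The output agrees with $1/(1-x)$ modulo $x^N$, so Theorem 1 applies. ∎

The Newton–Schulz iteration $\mathbf X\mapsto\mathbf X(2\mathbf I-\mathbf A\mathbf X)$ reaches order $N$ after $\lceil\log_2N\rceil$ additions. Within the class of Corollary 3, no number of extra multiplications improves on this by more than a factor $O(\log\log N)$.

## 8. Conclusions

In characteristic zero, the number of additions needed for the Neumann series of size $N$ is $(\log N)^{1-o(1)}$ when division is forbidden. The same is true when division is allowed only by quantities that are nonzero at $x=1$. A single division by $1-x$ reduces the count to two. The division-free lower bound persists when only the first $N$ terms must be correct, and it holds for inverse roots and the exponential as well.

Two questions remain open. The first is whether $\Omega(\log N)$ additions are necessary. This would follow from replacing $r!\,(l+1)^r$ by $2^{O(r+l)}$ in (3). Bihan, Dickenstein and Forsgård [18] expect a bound of similar shape for multiplicities of nondegenerate sparse systems. The second is whether the optimal coefficient of $\log_2N$ in the multiplication count exceeds one.
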